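# Limits of logic programming in hybrid-dynamic quantum logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main result of this paper is the exact complexity of the Horn fragment of Găină's hybrid-dynamic quantum logic. We consider finite programs with algebraic constants over the diagram of a Hilbert space of finite dimension at least two, equipped with finitely many algebraic gates (at least one) and measurements. Entailment of queries is $\Pi^1_3$-complete, and it is $\Pi^1_2$-complete without iteration. Without the Sasaki hook, it is $\Sigma^1_2$-complete if the gates and measurements generate an infinite monoid, and $\Sigma^0_1$-complete if they do not or if iteration is omitted too. Hence no calculus with a $\Sigma^1_2$ set of inferences, each having countably many premises, is sound and complete, even for programs without iteration. We then determine how far Herbrand's theorem can be made effective. When the monoid is infinite, the answers of satisfiable hook-free programs require exactly the $\Delta^1_2$ reals. If moreover the dimension is at least three, there is a finite program with a hook that is satisfiable if and only if $0^\#$ exists.

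## 1 Introduction

This paper measures the cost of executing Horn programs in hybrid-dynamic quantum logic (HDQL). The logic was introduced by Găină [1]. Its states are the vectors of a Hilbert space, its actions are built from gates and measurements, and a concrete space $\mathcal W$ is made available to programs through its Robinson diagram. An initiality theorem and a Herbrand theorem are offered in [1] as evidence that the Horn fragment can support executable languages. Two improvements are needed to turn such theorems into a method of computation:

1. The search for an answer should be carried out by a complete calculus. Iteration and Cauchy limits suggest allowing rules with countably many premises.
2. Answer substitutions should have effective descriptions. The diagram has a constant for every vector, so Herbrand's theorem by itself does not restrict the answers.

We determine the limits of both. Let $\mathcal W$ have finite dimension at least two and finitely many algebraic gates and measurements, including at least one gate. Let $G(\mathcal W)$ be the monoid of maps that they generate. For finite programs with algebraic constants, entailment of queries is complete for the following classes (Theorem 6.9).

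| | without iteration | with iteration |
|---|---|---|
| **without the Sasaki hook** | $\Sigma^0_1$ | $\Sigma^0_1$ if $G(\mathcal W)$ is finite, $\Sigma^1_2$ otherwise |
| **with the Sasaki hook** | $\Pi^1_2$ | $\Pi^1_3$ |

All four classes occur for one qubit with the gates $H$ and $T$. The second row excludes complete calculi with countable proofs and $\Sigma^1_2$ rules. In the first row, algebraic answers suffice in the $\Sigma^0_1$ cases, and exactly the $\Delta^1_2$ answers are needed in the remaining case.

The second row rests on two constructions. First, a hook asserted at a single state acts as an existential quantifier. It can choose a real number, and three hooks can make a model contain an infinite orthonormal sequence that the program names. Second, there is a bounded operator on $\ell^2$ whose eigenvectors of one prescribed norm detect the infinite branches of trees. Four closed propositional symbols describe this eigenvalue problem, so one clause can test for a branch without using iteration.

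We know of no earlier complexity classification for HDQL. Its classical counterpart has initial models and a Birkhoff completeness theorem [2, 3]. A Birkhoff-style calculus for a class of quantum clauses was proposed in [4]; our statements concern the clauses of [1], with universal quantifiers and inner products in terms. Classical Horn entailment is $\Sigma^0_1$-complete [5], and validity in first-order dynamic logic is $\Pi^1_1$-complete [6]. In quantum logic, Herrmann and Ziegler classified satisfiability in fixed finite dimension [7], and Fritz proved undecidability over all Hilbert spaces [8]. Li and Ying proved undecidability results for quantum reachability [9].

Our $\Sigma^1_2$ bounds adapt standard arguments about well-founded trees and monotone induction over the continuum; see Cenzer [10]. Analytic sets were represented as point spectra of Banach space operators by Kaufman [11]. On a separable Hilbert space point spectra are only $F_\sigma$ (see [12]), which is why we prescribe the norm of the eigenvector.

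## 2 Analytical sets

This section collects the facts that we use from definability theory. All classes are lightface, that is, defined without real parameters. Completeness refers to computable many-one reductions. A real number is $\Delta^1_2$ if its rational cut is.

We identify finite sequences of natural numbers with natural numbers, called *nodes*. The empty sequence is $0$, and the $n$-th child of $m$ is
$$\mathrm{ch}(m,n)=1+n+(m+n)(m+n+1)/2 .$$
We write $|m|$ for the length of $m$, $m^-$ for its parent, and $\sqsubseteq$ for the prefix order. Since $\mathrm{ch}(m,n)>m$, we have $|m|\le m$. A *tree* is a prefix-closed set of nodes containing $0$. It is *well-founded* if it has no infinite branch.

The following results are classical. See [13] for (1)–(3), [14, §§13–14] for (4), [15] for (5), and [16] for (6).

**Theorem 2.1.**

1. The class $\Sigma^1_k$ is closed under conjunction, disjunction, number quantifiers and existential real quantifiers. The $\Sigma^1_{k+1}$ sets are the projections of $\Pi^1_k$ sets along any one of $\mathbb N^{\mathbb N}$, $\mathbb R$ and $[0,1)$. Each of these classes has a complete subset of $\mathbb N$, and a $\Pi^1_2$-complete set is not $\Sigma^1_2$.
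2. For every $\Pi^1_1$ set $R\subseteq\mathbb N^{\mathbb N}$ there are trees $T(\alpha)$ such that $\alpha\in R$ iff $T(\alpha)$ is well-founded, and $m\in T(\alpha)$ is decidable from $m$ and the first $|m|$ values of $\alpha$.
3. Every nonempty $\Sigma^1_2$ subset of $\mathbb R^k$ contains a point with $\Delta^1_2$ coordinates.
4. The set of constructible reals is $\Sigma^1_2$. The property "$0^\#$ exists and equals $x$" is $\Pi^1_2$. Forcing does not change the truth of $\Sigma^1_2$ sentences.
5. Sentences about the ordered field $\mathbb R$ with algebraic parameters are decidable. Every real closed subfield of $\mathbb R$ is an elementary substructure.
6. Every computably enumerable relation on $\mathbb N$ is a projection of the set of natural zeros of an integer polynomial.

## 3 Hybrid-Dynamic Quantum Logic

We recall the part of HDQL that we need, and then translate Horn clauses into rules.

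### 3.1 Models

Fix a finite nonempty set $U$ of gate symbols and a finite set $Q$ of measurement symbols. A *frame* is a complex Hilbert space in which each $u\in U$ denotes a unitary operator and each $q\in Q$ denotes a map $\nu\circ P_q$. Here $P_q$ is an orthogonal projection and $\nu(y)=y/\|y\|$. The case $y=0$ is left open in [1]; we put $\nu(0)=0$. Inner products are linear in the second argument.

Terms are built from vector variables and constants by vector addition, scalar multiplication, inner product, gates, measurements and scalar operations. We assume that there are finitely many scalar operations, that they include addition and multiplication, and that they are definable without parameters in the ordered field $\mathbb R$.

**Standing assumption.** The frame $\mathcal W$ has the space $\mathbb C^d$, where $2\le d<\infty$. In its standard basis $e_0,\dots,e_{d-1}$, all gates and projections $P_q$ have algebraic entries.

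All scalars and all vectors of $\mathcal W$ are constants denoting themselves. There are countably infinite supplies of *closed* and of *non-closed* propositional symbols. Up to isomorphism, a *model* over the diagram of $\mathcal W$ is a pair $(V,M)$ such that:

1. $V$ is a frame extending $\mathcal W$, of any dimension;
2. $M$ is a set of pairs $(p,v)$, with $p$ a propositional symbol and $v\in V$;
3. $p^M=\{v\mid (p,v)\in M\}$ is a closed subspace whenever $p$ is closed.

The subspace $\mathcal W$ is invariant under the gates of $V$, and under their inverses because $d$ is finite. It is invariant under each $P_q$ because $P_qw=\langle q(w)|w\rangle\, q(w)$.

When we construct a model on $\mathcal W\oplus K$, gates act on $K$ as the identity and the $P_q$ act as zero, unless we say otherwise. Symbols that we do not mention denote $\emptyset$, or $\{0\}$ if they are closed.

### 3.2 Sentences

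Actions, basic sentences, closed sentences and Horn clauses are given, in this order, by
$$\begin{aligned}
\mathfrak a&::=u\mid q\mid \mathfrak a;\mathfrak a\mid \mathfrak a\cup\mathfrak a\mid \mathfrak a^*\\
\varphi&::=p\mid\varphi\wedge\varphi\mid @_k\varphi\mid[\mathfrak a]\varphi\mid{\downarrow}z\cdot\varphi\\
\rho&::=r\mid{\sim}\rho\mid\rho\wedge\rho\mid[\mathfrak b]\rho\mid\forall X\cdot\rho\\
\gamma&::=p\mid{\sim}\varphi\mid\gamma\wedge\gamma\mid\rho_1\leadsto\rho_2\mid\varphi\Rightarrow\gamma\mid @_k\gamma\mid[\mathfrak a]\gamma\mid{\downarrow}z\cdot\gamma\mid\forall X\cdot\gamma .
\end{aligned}$$
Here $k$ is a vector term, $X$ is a finite set of vector variables, $r$ is a closed symbol, and $\mathfrak b$ contains no measurement. The sentence $\rho_1$ is closed and basic, and $\rho_2$ is a closed Horn clause.

Sentences are evaluated at vectors, and $\wedge,\Rightarrow,\forall$ are classical. The operator $@_k$ moves to the value of $k$, the binder ${\downarrow}z$ names the current vector, and $\sim$ takes the orthocomplement. An action defines a regular set $L(\mathfrak a)$ of words. The sentence $[\mathfrak a]\gamma$ holds at $v$ if $\gamma$ holds at $f(v)$ for every $f\in L(\mathfrak a)$, the letters of $f$ being applied in order.

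A closed sentence contains no terms, and it denotes a closed subspace [1, Theorem 3.3]. The *hook* $\rho_1\leadsto\rho_2$ abbreviates ${\sim}(\rho_1\wedge{\sim}(\rho_1\wedge\rho_2))$. It holds at $v$ iff the projection of $v$ onto the denotation of $\rho_1$ satisfies $\rho_2$ [1, Theorem 2.2(2)].

A *program* is a finite set of Horn clauses, and a *query* is a sentence $\exists X\cdot\varphi$ with $\varphi$ basic. In both, the constants must be algebraic. We write $\Gamma\models^w\psi$ if $\psi$ holds at $w$ in every model that satisfies $\Gamma$ at all vectors.

The *entailment problem* asks whether $\Gamma\models^w\psi$, given a program $\Gamma$, a query $\psi$ and an algebraic vector $w\in\mathcal W$. An instance is *hook-free* if it contains no $\leadsto$, and *star-free* if it contains no $^*$.

### 3.3 Rules

We write $p[k]$ for $@_kp$ and call it an *atom*. A *rule* $B\to H$ has finitely many variables, read universally. Its body $B$ is a countable set of atoms. Its head $H$ is an atom, an orthogonality condition $\langle k|k'\rangle=0$, or a sentence $@_k(\rho_1\leadsto\rho_2)$. The rule is *definite* if $H$ is an atom.

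**Lemma 3.1.** For basic $\varphi$, the sentence $@_k\varphi$ is equivalent to a set of atoms $\mathrm{At}(\varphi,k)$. Every program is equivalent to a set of rules. These sets and the bodies of the rules can be listed effectively. For star-free sentences they are finite and can be computed. If $G(\mathcal W)$ is finite, such finite translations exist for all sentences, provided that only models on $\mathcal W$ are considered.

*Proof.* By induction on the number of sentence operators, we define a set $R(\gamma,k)$ of rules equivalent to $@_k\gamma$. Bound variables are first renamed apart.

- [ $p$, or a hook ] Take the rule with empty body and head $@_k\gamma$.
- [ $\gamma_1\wedge\gamma_2$ ] Take $R(\gamma_1,k)\cup R(\gamma_2,k)$.
- [ $@_l\gamma_1$ ] Take $R(\gamma_1,l)$.
- [ $[\mathfrak a]\gamma_1$ ] Take the union of the sets $R(\gamma_1,f(k))$ for $f\in L(\mathfrak a)$.
- [ ${\downarrow}z\cdot\gamma_1$ ] Take $R(\gamma_1[k/z],k)$.

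For a basic sentence these cases produce only atomic heads with empty bodies, and the heads form $\mathrm{At}(\varphi,k)$. Three cases remain.

- [ $\varphi\Rightarrow\gamma_1$ ] Add $\mathrm{At}(\varphi,k)$ to each body in $R(\gamma_1,k)$.
- [ ${\sim}\varphi$ ] Take $\mathrm{At}(\varphi,y)\to\langle k|y\rangle=0$ with $y$ new.
- [ $\forall X\cdot\gamma_1$ ] Take $R(\gamma_1,k)$.

Each case restates the semantics. A program $\Gamma$ is equivalent to the union of the sets $R(\gamma,x)$ for $\gamma\in\Gamma$, with $x$ new.

Only stars produce infinite sets. If $G(\mathcal W)$ has $N$ elements, then a product of more than $N$ of them has two equal partial products and can be shortened. On $\mathcal W$, each star can therefore be limited to $N$ iterations. ∎

**Lemma 3.2.** Every model $(V,M)$ of a program $\Gamma$ restricts to a model of $\Gamma$ on a separable subframe $V_0\supseteq\mathcal W$. If $\Gamma$ is hook-free, one can take $V_0=\mathcal W$. A query true at $w\in\mathcal W$ in the restriction is true at $w$ in $(V,M)$.

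*Proof.* Consider the gates, their inverses, the $P_q$, and the projections onto the denotations of all subsentences of the unabbreviated hooks of $\Gamma$. Let $V_0$ be the least closed subspace containing $\mathcal W$ and invariant under these finitely many operators. It is separable, and it equals $\mathcal W$ if there are no hooks.

Terms, atoms and orthogonality conditions keep their values in the restriction. By induction, a subsentence of a hook with denotation $Y$ in $V$ has denotation $Y\cap V_0$ in $V_0$. The only nontrivial case is $\sim$, where invariance under the projection onto $Y$ gives
$$V_0=(Y\cap V_0)\oplus(Y^\perp\cap V_0).$$
Both assertions now follow from Lemma 3.1. ∎

Fix a frame, a set of definite rules and a set $M_0$ of pairs $(p,v)$. A *derivation* is a countable well-founded tree whose nodes carry such pairs. Each node either carries a member of $M_0$ or is marked with a rule and a valuation. In the latter case it carries the value of the head, and the value of each body atom is carried by a child.

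The least set that includes $M_0$ and is closed under the rules consists of the pairs at the roots of derivations. Indeed, countably many derivations can be joined under a new root, and the converse inclusion follows by induction on the tree. If all bodies are finite, finite derivations suffice.

## 4 Upper bounds

For a hook-free program $\Gamma$, let $L_\Gamma$ be the least set of pairs over $\mathcal W$ closed under the definite rules of $\Gamma$ and, for each closed symbol $r$, under
$$\to r[0],\qquad r[x],\,r[y]\to r[x+y],\qquad r[x]\to r[\langle e_0|y\rangle x].$$
The next proposition is the hook-free case of [1, Corollary 5.2 and Theorem 5.3], with the initial model made explicit.

**Proposition 4.1.** Let $\Gamma$ be hook-free. If $L_\Gamma$ violates an orthogonality rule of $\Gamma$, then $\Gamma$ is unsatisfiable. Otherwise $(\mathcal W,L_\Gamma)$ is a model of $\Gamma$, and $\Gamma\models^w\exists X\cdot\varphi$ iff this model satisfies $\exists X\cdot\varphi$ at $w$. Here $w\in\mathcal W$ and the constants of the basic sentence $\varphi$ are arbitrary.

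*Proof.* Subspaces of $\mathcal W$ are closed, so $(\mathcal W,L_\Gamma)$ is a model. By Lemma 3.2, $L_\Gamma\subseteq M$ for every model $(V,M)$ of $\Gamma$. Both true queries and violations of orthogonality rules persist under this inclusion. ∎

**Theorem 4.2.** The entailment problem belongs to:

1. $\Pi^1_3$ in general, and $\Pi^1_2$ for star-free instances;
2. $\Sigma^1_2$ for hook-free instances;
3. $\Sigma^0_1$ for hook-free instances, if they are star-free or $G(\mathcal W)$ is finite.

*Proof.* (1) Let $\mathcal C$ consist of the closed symbols of the instance and the subsentences of its hooks. A *code* $\xi$ gives a dimension $\kappa\le\omega$, the matrices of a frame on $\ell^2(\kappa)$ extending $\mathcal W$, and a projection $P_\rho$ for each $\rho\in\mathcal C$. We require $P_{\sim\rho}=1-P_\rho$ and $P_{\forall X\cdot\rho}=P_\rho$. We also require, for all $v$, that:

- $P_{\rho\wedge\rho'}$ fixes $v$ iff both $P_\rho$ and $P_{\rho'}$ do;
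- $P_{[\mathfrak b]\rho}$ fixes $v$ iff $P_\rho$ fixes $f(v)$ for all $f\in L(\mathfrak b)$.

Being a code is a $\Pi^1_1$ condition, uniformly in the instance.

Interpret the closed symbols as $\xi$ prescribes, and let $L_\xi$ be the closure of this interpretation under the definite rules with non-closed head symbols. Call the other rules *constraints*. The truth of the head of a constraint depends only on $\xi$ and the valuation. Call $\xi$ *excluded* if $L_\xi$ violates a constraint or satisfies the query at $w$.

The entailment holds iff every code is excluded. Indeed, if $\xi$ is not excluded, then $L_\xi$ is a countermodel. Conversely, by Lemma 3.2 a countermodel $(V,M)$ may be taken separable. It then has a code $\xi$, and $L_\xi\subseteq M$, so $\xi$ is not excluded.

The graphs of the term operations are arithmetical in $\xi$. By guessing the values of subterms, we see that term evaluation is $\Sigma^1_1$, uniformly in the term. Thus the conditions on the nodes of a derivation are $\Sigma^1_1$, while well-foundedness is $\Pi^1_1$. Membership in $L_\xi$ is therefore $\Sigma^1_2$. It is $\Sigma^1_1$ for star-free instances, where derivations are finite.

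Exclusion asks for a valuation under which a listed set of atoms holds in $L_\xi$ and, in the case of a constraint, the head fails. By Theorem 2.1(1), it is $\Sigma^1_2$ in general and $\Sigma^1_1$ for star-free instances. Quantifying over all codes gives (1).

(2) The same calculation shows that membership in $L_\Gamma$ is $\Sigma^1_2$. Apply Proposition 4.1.

(3) By Lemma 3.1, finitely many rules with finite bodies suffice for the symbols of the instance. Hence a query or a violation holds in $L_\Gamma$ iff it holds after some finite number $n$ of rounds of rule applications. For each $n$ this is a first-order statement about $\mathbb R$ with algebraic parameters, which can be computed from the instance. Apply Theorem 2.1(5). ∎

## 5 Lower bounds: basic level

In this section programs contain neither hooks nor quantum negation.

### 5.1 Arithmetic

Let $x$ be a vector variable used for no other purpose. We call $\langle e_0|x\rangle$ a *complex variable* and $\langle e_0|x\rangle+\langle x|e_0\rangle$ a *real variable*. In every frame they range over $\mathbb C$ and $\mathbb R$, respectively. Scalar variables are real unless stated otherwise.

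A non-closed symbol $P$ can represent a relation on $\mathbb R$ of arity at most four:
$$P(a_1,a_2,a_3,a_4)\ :=\ P[(a_1+ia_2)e_0+(a_3+ia_4)e_1].$$
Missing arguments are $0$. Every program below contains the fact $Z[0]$, where the non-closed symbol $Z$ occurs in no other head. For scalar terms we put
$$s\doteq t\ :=\ Z[(s-t)e_0].$$
Displayed clauses are universally closed.

An *arithmetic program* consists of finitely many definite clauses made of atoms $P(\bar a)$ and, in bodies, tests $s\doteq t$. All arguments are polynomials in real variables with real algebraic coefficients. Reading $\doteq$ as equality, it has a *least solution*, which is a family of relations on $\mathbb R$. By induction, every tuple of the least solution holds in every model. Conversely, the least solution together with $Z^M=\{0\}$ is a model on any frame. We call this interpretation *standard*.

A relation $R\subseteq\mathbb R^k$, of any arity, is *expressible* if there are an arithmetic program and a body $B(\bar a,\bar b)$ such that $\bar a\in R$ iff $B(\bar a,\bar b)$ holds in the least solution for some $\bar b$. We then use $\bar a\in R$ in bodies as an abbreviation for $B$, adding the arithmetic program with fresh symbols. Such a premise is available in every model when it is true. Under the standard interpretation it is available only then.

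Expressible relations are closed under conjunction, projection and polynomial substitution. They include:

- $a\le b$ and $a<b$, by $b-a\doteq c^2$ and $(b-a)c^2\doteq1$;
- $\mathbb N$, by the clauses $N(0)$ and $N(a)\Rightarrow N(a+1)$;
- all computably enumerable relations on $\mathbb Q$, by Theorem 2.1(6), writing each rational as $(n-n')/(n''+1)$.

**Lemma 5.1.** For every $\Pi^1_1$ set $R\subseteq\mathbb R^k$ there are trees $T_a$, for $a\in\mathbb R^k$, such that $a\in R$ iff $T_a$ is well-founded, and both relations $m\in T_a$ and $m\in\mathbb N\setminus T_a$ are expressible.

*Proof.* Let $\alpha_a(n)$ code the tuple $\lfloor 2^na\rfloor\in\mathbb Z^k$. The map $a\mapsto\alpha_a$ is injective and has an arithmetical graph. So
$$R'=\{\alpha\mid\forall a\,(\alpha=\alpha_a\to a\in R)\}$$
is $\Pi^1_1$, and $a\in R$ iff $\alpha_a\in R'$. Apply Theorem 2.1(2) to $R'$ and put $T_a=T(\alpha_a)$.

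Membership of $m$ in $T_a$ is decidable from $m$ and $l=\lfloor2^{|m|}a\rfloor$. The integer tuple $l$ is determined by the expressible conditions $K=2^{|m|}$ and $l_j\le Ka_j<l_j+1$. ∎

### 5.2 Iteration

A *scale* is an injective sequence $(c_n)_{n\in\mathbb N}$ in $[-1,1]$ with an expressible graph. An *$\omega$-program* for this scale is an arithmetic program whose bodies may also contain infinite conjunctions
$$\bigwedge_{n\in\mathbb N}D(a_1,a_2,a_3,b+c_n).\tag{$*$}$$
Least solutions and *$\omega$-expressible* relations are defined as before. We first find the strength of $(*)$, and then write it as a basic sentence.

**Lemma 5.2.** For any scale, every $\Sigma^1_2$ subset of $\mathbb R^k$ is $\omega$-expressible.

*Proof.* First let $R\subseteq\mathbb R^3$ be $\Pi^1_1$, with trees $T_a$ as in Lemma 5.1. Consider
$$\begin{aligned}
m\in\mathbb N\setminus T_a&\Rightarrow \mathit{Wf}(a,m),\\
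m,n\in\mathbb N\wedge c=c_n\wedge \mathit{Wf}(a,\mathrm{ch}(m,n))&\Rightarrow D(a,3m+c),\\
m\in\mathbb N\wedge\textstyle\bigwedge_n D(a,3m+c_n)&\Rightarrow \mathit{Wf}(a,m).
\end{aligned}$$
The map $(m,n)\mapsto3m+c_n$ is injective. So, in the least solution, $\mathit{Wf}(a,\cdot)$ is the least set of nodes that includes $\mathbb N\setminus T_a$ and contains each node all of whose children it contains. This is the set of nodes lying on no infinite branch of $T_a$. Hence $\mathit{Wf}(a,0)$ expresses $R$.

For higher arities, take an injection $\pi:\mathbb R^2\to\mathbb R$ with an arithmetical graph. For example, interleave the characteristic sequences of the two rational cuts and read the result as ternary digits $0$ and $2$. By the first part, the graph of $\pi$ is $\omega$-expressible. Composition gives injections $\pi_k:\mathbb R^k\to\mathbb R$ whose graphs are $\Delta^1_1$ and $\omega$-expressible.

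A $\Pi^1_1$ set $R\subseteq\mathbb R^k$ is the preimage under $\pi_k$ of the $\Pi^1_1$ set $\{b\mid\forall a\,(\pi_k(a)=b\to a\in R)\}$. It is therefore $\omega$-expressible. Projection gives the $\Sigma^1_2$ sets. ∎

**Lemma 5.3.** If $G(\mathcal W)$ is infinite, there is a scale for which $(*)$ is equivalent, in every model, to a basic sentence with algebraic constants.

*Proof.* Let $K\subseteq\mathbb R$ be a number field containing the real and imaginary parts of all matrix entries of $\mathcal W$. Each member of $G(\mathcal W)$ has one of two forms: $x\mapsto Ax$ with $A$ unitary, or $x\mapsto\nu(Ax)$. In both cases $A$ is a matrix over $K(i)$.

Choose a real algebraic number $\theta$ of degree greater than $2\cdot3^{2d}$ over $K$. Let $v$ have the real coordinates $\theta^{3^j}$, for $1\le j\le2d$. Taking $\theta$ small ensures $\|v\|\le1$. The sums $3^j+3^l$ with $j\le l$ are distinct. Hence a linear or quadratic form over $K$ that vanishes at $v$ is zero.

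We claim that two maps of the same form, with matrices $A$ and $A'$, coincide if they agree at $v$.

- [ *first form* ] We have $(A-A')v=0$, so $A=A'$.
- [ *second form, value $0$* ] We have $Av=A'v=0$, so $A=A'=0$.
- [ *second form, nonzero value* ] We have $Av=\lambda A'v\ne0$ with $\lambda>0$. The $2\times2$ minors of the real matrix with columns $Ax,A'x$ are quadratic forms over $K$ vanishing at $v$. So $Ax$ and $A'x$ are dependent over $\mathbb R$ for all $x$. If $A'x\notin\mathbb RA'v$, then $Ax=\mu A'x$ and $A(x+v)=\mu'A'(x+v)$ for some reals $\mu,\mu'$, and independence gives $\mu=\mu'=\lambda$. These $x$ include $iv$, so they form the complement of a proper real subspace and span $\mathcal W$. Thus $A=\lambda A'$.

It follows that the orbit of $v$ is infinite. Some real coordinate $z\mapsto\mathrm{Re}\langle f|z\rangle$, with $f=e_j$ or $f=ie_j$, takes infinitely many values on it. These values are algebraic and lie in $[-1,1]$. List them effectively and without repetition as $(c_n)$.

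Every $c_n^2$ lies in $K(\theta)$. Its rational coordinates $q_{n,l}$ in a fixed basis $(\beta_l)$ of this field are computable from $n$. So is a sign $\sigma_n=\pm1$ with $\sigma_nc_n\ge0$. Now $c=c_n$ iff $c^2=\sum_lq_{n,l}\beta_l$ and $\sigma_nc\ge0$. Hence $(c_n)$ is a scale.

If $\mathfrak m$ is the union of all symbols in $U\cup Q$, then $(*)$ is equivalent to
$$@_v[\mathfrak m^*]\,{\downarrow}z\cdot D\big(a_1,a_2,a_3,\ b+\tfrac12(\langle f|z\rangle+\langle z|f\rangle)\big).\qquad∎$$

### 5.3 Answers

An *answer* to $\exists X\cdot\varphi$ at $w$ is a tuple $\bar v$ of vectors of $\mathcal W$ such that $\Gamma\models^w\varphi[\bar v/X]$.

**Theorem 5.4.**

1. Suppose that a satisfiable hook-free program entails a query at an algebraic vector. Then there is an answer with $\Delta^1_2$ real coordinates. There is an algebraic answer if the instance is star-free or $G(\mathcal W)$ is finite.
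2. Suppose that $G(\mathcal W)$ is infinite. Then the sets $\{v\in\mathcal W\mid\Gamma\models^vp\}$, for satisfiable hook-free programs $\Gamma$, are exactly the $\Sigma^1_2$ subsets of $\mathcal W$. In particular, every vector with $\Delta^1_2$ real coordinates is the only answer to $\exists x\cdot p[x]$ for some such program.

*Proof.* (1) By Proposition 4.1, the answers are the witnesses in $L_\Gamma$. They form a nonempty set, which is $\Sigma^1_2$ by the proof of Theorem 4.2. Apply Theorem 2.1(3). In the two special cases, the witnesses obtained after some finite number of rounds form a nonempty set definable with algebraic parameters. Apply Theorem 2.1(5).

(2) These sets are $\Sigma^1_2$ by the same argument. Conversely, let $S\subseteq\mathcal W=\mathbb R^{2d}$ be $\Sigma^1_2$. By Lemmas 5.2 and 5.3 we may write the clause
$$(a_0,\dots,a_{2d-1})\in S\ \Rightarrow\ p\big[\textstyle\sum_{j<d}(a_{2j}+ia_{2j+1})e_j\big]$$
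with $p$ non-closed. Every model has $S\subseteq p^M$, and the standard interpretation with $p^M=S$ is a model. Finally, the singleton of a $\Delta^1_2$ point is $\Sigma^1_2$. ∎

Allowing compound terms in answer substitutions does not help. A substitution as in [1, Theorem 5.3] yields an answer when its variables are set to $0$. If the real coordinates of its constants lie in a real closed subfield of $\mathbb R$, then so do those of the answer, by Theorem 2.1(5). When $G(\mathcal W)$ is infinite, such a field therefore supports Herbrand's theorem for hook-free programs iff it contains every $\Delta^1_2$ real.

## 6 Lower bounds: upper level

We now add hooks. Each hook that we use joins two closed propositional symbols.

### 6.1 Choice

For a closed symbol $s$, define the body
$$\mathrm{Pr}_s(x,x',y)\ :=\ s[y]\wedge\langle x|y\rangle\doteq1\wedge\langle y|y\rangle\doteq\langle x+x'|y\rangle .$$

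**Lemma 6.1.** Let $x,x'$ be orthonormal vectors in a model of $Z[0]$.

1. Suppose that $r[x]$ and $@_{x+x'}(r\leadsto s)$ hold. Let $y$ be the projection of $x+x'$ onto $r^M$, and let $c=\langle x'|y\rangle$. Then $\mathrm{Pr}_s(x,x',y)$ holds, $\langle x|y\rangle=1$, $c\in[0,1]$, $\|y\|^2=1+c$, and $2y-2x-x'$ is a unit vector.
2. Let $h$ be a unit vector orthogonal to $x$ and $x'$. For $c\in[0,1]$ put
$$y_c=x+cx'+\sqrt{c-c^2}\,h .$$
If $r^M=\mathrm{span}(x,y_c)$, $s^M=\mathrm{span}(y_c)$ and $Z^M=\{0\}$, then the hypotheses of (1) hold, and $y_c$ is the only solution of $\mathrm{Pr}_s(x,x',y)$.

*Proof.* (1) The hook gives $y\in s^M$. The vector $x+x'-y$ is orthogonal to both $x$ and $y$, which gives the two equations in $\mathrm{Pr}_s$. Write $y=x+f$, so that $f\perp x$. The second equation becomes $\|f\|^2=\langle x'|f\rangle=c$. By Cauchy–Schwarz, $0\le c\le\sqrt c$, so $c\le1$. Finally, $\|2f-x'\|^2=4c-4c+1=1$.

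(2) The vector $x+x'-y_c=(1-c)x'-\sqrt{c-c^2}\,h$ is orthogonal to $x$ and $y_c$. So the projection of $x+x'$ is $y_c\in s^M$. The equation $\langle x|y\rangle=1$ excludes all other multiples of $y_c$. ∎

Let $\Gamma_{\rm ch}$ be the program
$$r[e_0],\qquad @_{e_0+e_1}(r\leadsto s),\qquad \mathrm{Pr}_s(e_0,e_1,y)\Rightarrow \mathit{Ch}(\langle e_1|y\rangle).$$
By Lemma 6.1, every model satisfies $\mathit{Ch}(c)$ for some $c\in[0,1]$. Conversely, on a frame of dimension at least three, each $c\in[0,1]$ is the only value of $\mathit{Ch}$ in some model. We say that this model *chooses* $c$.

*Remark.* The program $\Gamma_{\rm ch}$ entails $\exists y\cdot \mathit{Ch}[y]$, but this query has no answer. It has no initial model either, since homomorphisms fix $\mathcal W$ and preserve $\mathit{Ch}$. So [1, Corollary 5.2 and Theorem 5.3] fail for hooks asserted at single states; the proof of [1, Theorem 5.1] treats such a hook as global. None of our arguments uses these results for programs with hooks.

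Let $\mathit{acc}$ abbreviate an atom $p[0]$ with $p$ a new non-closed symbol.

**Definition 6.2.** A program *tests* a set $S\subseteq[0,1]$ if:

- (T1) every model in which $\mathit{acc}$ fails satisfies $\mathit{Ch}(c)$ for some $c\in[0,1]\setminus S$;
- (T2) for every $c\in[0,1]\setminus S$ there is a model in which $\mathit{acc}$ fails, $Z^M=\{0\}$, and $c$ is the only value of $\mathit{Ch}$.

**Lemma 6.3.** Let $P\subseteq\mathbb N$ be $\Pi^1_{k+1}$, where $k\ge1$. There is a $\Sigma^1_k$ set $S\subseteq[0,1]$ such that any program testing $S$ extends to a program $\Gamma$ with
$$P=\{m\in\mathbb N\mid\Gamma\models^{me_0}\mathit{goal}\}.$$
The added clauses contain no action, hook or quantum negation.

*Proof.* Write $m\in P$ as $\forall b\in[0,1)\ S'(m,b)$, with $S'$ in $\Sigma^1_k$. Put
$$S=\Big\{\tfrac1{m+1+b}\ \Big|\ m\in\mathbb N,\ b\in[0,1),\ S'(m,b)\Big\},\qquad J_m=\Big(\tfrac1{m+2},\tfrac1{m+1}\Big].$$
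Then $m\in P$ iff $J_m\subseteq S$. Add the clauses
$$\begin{aligned}
m\in\mathbb N\wedge \mathit{acc}&\Rightarrow \mathit{goal}(m),\\
m\in\mathbb N\wedge \mathit{Ch}(c)\wedge(m+2)c\le1&\Rightarrow \mathit{goal}(m),\\
m\in\mathbb N\wedge \mathit{Ch}(c)\wedge1<(m+1)c&\Rightarrow \mathit{goal}(m).
\end{aligned}$$
If $J_m\subseteq S$, then by (T1) one of them yields $\mathit{goal}(m)$ in every model. If $c\in J_m\setminus S$, take the model given by (T2). Interpret the new arithmetic symbols in the standard way and $\mathit{goal}$ as $\mathbb N\setminus\{m\}$. This is a countermodel. ∎

### 6.2 Hooks with iteration

The next result holds even if every gate of $\mathcal W$ is the identity, because a second hook supplies a vector with an infinite orbit.

**Theorem 6.4.** Every $\Sigma^1_2$ set $S\subseteq[0,1]$ is tested by a program with two hooks and no quantum negation.

*Proof.* Fix $u\in U$ and put $\zeta=(3+4i)/5$. This number has modulus one. It is not a root of unity, since it is not an algebraic integer. So the rationals $c_n=\mathrm{Re}\,\zeta^n$ are distinct and form a scale.

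By Lemma 5.2, an $\omega$-program for this scale expresses $S$. Replace each premise $(*)$ in it by
$$F[h]\wedge @_h[u^*]\,{\downarrow}z\cdot D\big(a_1,a_2,a_3,\ b+\tfrac12(\langle h|z\rangle+\langle z|h\rangle)\big),$$
where $F$ is a new non-closed symbol and $h$ is a new vector variable. If $h$ is a unit vector with $F[h]$ and $u(h)=\zeta h$, this premise is equivalent to $(*)$. Add $\Gamma_{\rm ch}$ and
$$\begin{gathered}
r'[e_0],\qquad @_{e_0+e_1}(r'\leadsto s'),\qquad \mathrm{Pr}_{s'}(e_0,e_1,y)\Rightarrow F[2y-2e_0-e_1],\\
F[h]\wedge t\,\langle u(h)-\zeta h\,|\,u(h)-\zeta h\rangle\doteq1\Rightarrow \mathit{acc},\qquad \mathit{Ch}(c)\wedge c\in S\Rightarrow \mathit{acc}.
\end{gathered}$$

[ T1 ] By Lemma 6.1(1), $F$ holds at a unit vector $h$. Since $\mathit{acc}$ fails, $u(h)=\zeta h$. The model therefore satisfies the original $\omega$-program and includes its least solution. It satisfies $\mathit{Ch}(c)$ for some $c\in[0,1]$, and $c\notin S$ by the last clause.

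[ T2 ] Take $\mathcal W\oplus\mathbb Ch$, with $\|h\|=1$ and $u(h)=\zeta h$. Let $r,s$ choose $c$. Interpret $r',s'$ by Lemma 6.1(2) with parameter $1/2$. Since $2y_{1/2}-2e_0-e_1=h$, we can put $F^M=\{h\}$. Give the $\omega$-program its least solution and let $\mathit{acc}$ fail. All clauses hold. ∎

### 6.3 Hooks without iteration

We first produce an orthonormal sequence. A unit vector and its index are stored together by scaling the vector. For a non-closed symbol $E$, put
$$E(n;x)\ :=\ n\in\mathbb N\wedge\langle x|x\rangle\doteq1\wedge E[(n+1)x].$$
For $j=0,1,2$, let $B_j$ be the body $n\in3\mathbb N+j\wedge E(n;x)\wedge E(n+1;x')$, and let $r_j,s_j$ be closed symbols. The program $\Gamma_\infty$ consists of the following clauses, in which $t$ is a complex variable.

- (S1) $E[e_0]\wedge E[2e_1]$
- (S2) $B_j\Rightarrow r_j[x]\wedge @_{x+x'}(r_j\leadsto s_j)$
- (S3) $B_j\wedge\mathrm{Pr}_{s_j}(x,x',y)\Rightarrow E[(n+3)(2y-2x-x')]$
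- (S4) $E(n;x)\wedge E(m;x')\wedge n<m\wedge t\langle x|x'\rangle\doteq1\Rightarrow \mathit{acc}$

**Lemma 6.5.** Every model of $\Gamma_\infty$ in which $\mathit{acc}$ fails contains an orthonormal sequence $(h_n)$ such that $h_0=e_0$, $h_1=e_1$, and $E(n;h_n)$ holds for all $n$.

*Proof.* Start with (S1). Given $h_0,\dots,h_{n+1}$, let $j=n\bmod3$. By (S2), Lemma 6.1(1) applies to $h_n$ and $h_{n+1}$. By (S3), it gives a unit vector $h_{n+2}$ with $E(n+2;h_{n+2})$. If $\langle h_m|h_{n+2}\rangle\ne0$ for some $m<n+2$, then (S4) yields $\mathit{acc}$. ∎

**Lemma 6.6.** Put $h_0=e_0$ and $h_1=e_1$, and let $h_2,h_3,\dots$ be an orthonormal basis of the second summand of $\mathcal W\oplus\ell^2$. On this frame, $\Gamma_\infty$ has a model with standard arithmetic in which $\mathit{acc}$ fails and $E(n;x)$ holds exactly when $n\in\mathbb N$ and $x=h_n$.

*Proof.* Put $E^M=\{(n+1)h_n\mid n\in\mathbb N\}$. Comparing norms gives the description of $E(n;x)$. Thus (S1) holds, and the body of (S4) is never true.

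Let $g_n=h_n+\frac12(h_{n+1}+h_{n+2})$, and define
$$r_j^M=\overline{\mathrm{span}}\{h_n,g_n\mid n\in3\mathbb N+j\},\qquad s_j^M=\overline{\mathrm{span}}\{g_n\mid n\in3\mathbb N+j\}.$$
For fixed $j$, the triples $\{h_n,h_{n+1},h_{n+2}\}$ are disjoint. Hence the projection of $h_n+h_{n+1}$ onto $r_j^M$ is $g_n$, which proves (S2).

For (S3), suppose that $y=\sum_m\lambda_mg_m\in s_j^M$ satisfies $\mathrm{Pr}_{s_j}(h_n,h_{n+1},y)$. The two equations read
$$\lambda_n=1,\qquad \tfrac32\textstyle\sum_m|\lambda_m|^2=\tfrac32\lambda_n .$$
So $y=g_n$, and $2y-2h_n-h_{n+1}=h_{n+2}$. ∎

We turn to the operator. Let $(\varepsilon_m)$ be the standard basis of $\ell^2=\ell^2(\mathbb N)$. For each node $m$ put
$$x_m=\sum_{l\sqsubseteq m}2^{-|l|}\varepsilon_l,\qquad t_m=\sum_{l\sqsubseteq m}4^{-l}.$$
Both $\|x_m\|^2$ and $t_m$ are less than $4/3$. The $t_m$ are distinct, as their expansions in base four show. Define
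$$A\varepsilon_0=\varepsilon_0,\qquad A\varepsilon_m=t_m\varepsilon_m+4^{-m}2^{|m|}x_{m^-}\quad(m>0).$$
Since $4^{-m}2^{|m|}\le2^{-m}$, this is a bounded diagonal operator plus a Hilbert–Schmidt operator. So $A$ is bounded.

We have $Ax_m=t_mx_m$ for all $m$. This is clear for $m=0$. For $m>0$, induction and $x_m=x_{m^-}+2^{-|m|}\varepsilon_m$ give
$$Ax_m=(t_{m^-}+4^{-m})x_{m^-}+t_m2^{-|m|}\varepsilon_m=t_mx_m .$$

**Lemma 6.7.** A tree $T$ has an infinite branch iff there are $\eta\in\ell^2$ supported in $T$ and $\tau\in\mathbb R$ such that
$$A\eta=\tau\eta,\qquad\langle\varepsilon_0|\eta\rangle=1,\qquad\|\eta\|^2=4/3 .$$

*Proof.* [ ⇒ ] Along an infinite branch, $x_m$ and $t_m$ converge. Their limits satisfy the three equations.

[ ⇐ ] Suppose that $T$ is well-founded and that $\eta,\tau$ satisfy the first two equations.

1. Every node in the support of $\eta$ is a prefix of a maximal node of the support, by well-foundedness.
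2. If $l$ is such a maximal node, then $\langle\varepsilon_l|A\eta\rangle=t_l\langle\varepsilon_l|\eta\rangle$, because $A\varepsilon_m$ is supported on the prefixes of $m$. Hence $\tau=t_l$.
3. Since the $t_l$ are distinct, there is exactly one maximal node $l$. So $\eta$ lies in the span of $\{\varepsilon_m\mid m\sqsubseteq l\}$, which is also the span of $\{x_m\mid m\sqsubseteq l\}$.
4. These $x_m$ are eigenvectors with distinct eigenvalues, so $\eta$ is a multiple of $x_l$. The second equation gives $\eta=x_l$.

Thus $\|\eta\|^2<4/3$, and the third equation fails. ∎

**Theorem 6.8.** Every $\Sigma^1_1$ set $S\subseteq[0,1]$ is tested by a program with four hooks and no gate, measurement, necessity or quantum negation.

*Proof.* Apply Lemma 5.1 to $\mathbb R\setminus S$, so that $c\in S$ iff $T_c$ has an infinite branch. Take new closed symbols $\mathit{ev},\mathit{od},\mathit{dg},\mathit{gr}$ and a new non-closed symbol $Y$. Put
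$$Y(m;x)\ :=\ m\in\mathbb N\wedge\langle e_0|x\rangle\doteq1\wedge Y[(m+1)x].$$
Let $\mathrm{Child}(m,m',\kappa)$ say that $m'$ is a child of the node $m$ and $\kappa=2^{-|m'|}$. This relation and the relation $\tau=t_m$ are computable relations on $\mathbb Q$, so they are expressible. Add the following clauses to $\Gamma_{\rm ch}\cup\Gamma_\infty$.

- (G1) $\mathit{Ch}(c)\wedge m\in T_c\wedge E(2m;x)\Rightarrow \mathit{ev}[x]$
- (G2) $m\in\mathbb N\wedge E(2m;x)\wedge E(2m+1;x')\Rightarrow \mathit{od}[x']\wedge \mathit{dg}[x+x']$
- (G3) $Y[e_0]$
- (G4) $Y(m;x)\wedge\mathrm{Child}(m,m',\kappa)\wedge E(2m';y)\Rightarrow Y[(m'+1)(x+\kappa y)]$
- (G5) $Y(m;x)\wedge\tau=t_m\wedge \mathit{od}[x']\wedge \mathit{dg}[x+x']\Rightarrow \mathit{gr}[x+\tau x']$
- (G6) $\mathit{ev}[x]\wedge \mathit{od}[x']\wedge \mathit{dg}[x+x']\wedge \mathit{gr}[x+\tau x']\wedge\langle e_0|x\rangle\doteq1\wedge\langle x|x\rangle\doteq\frac43\Rightarrow \mathit{acc}$

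An orthonormal sequence $(h_n)$ determines two isometries defined on $\ell^2$, by $I_0\varepsilon_m=h_{2m}$ and $I_1\varepsilon_m=h_{2m+1}$. Their ranges are orthogonal.

[ T1 ] Suppose that $\mathit{acc}$ fails. Take $c\in[0,1]$ with $\mathit{Ch}(c)$, and take $(h_n)$ from Lemma 6.5.

1. By (G1) and closedness, $\mathit{ev}[I_0\eta]$ holds for all $\eta$ supported in $T_c$.
2. By (G2) and closedness, $\mathit{od}[I_1\eta]$ and $\mathit{dg}[I_0\eta+I_1\eta]$ hold for all $\eta$.
3. By (G3), (G4) and induction, $Y(m;I_0x_m)$ holds for all $m$.
4. By (G5), $\mathit{gr}[I_0x_m+I_1Ax_m]$ holds for all $m$. The $x_m$ span a dense subspace and $A$ is bounded, so $\mathit{gr}[I_0\eta+I_1A\eta]$ holds for all $\eta$.

If $c\in S$, take $\eta$ and $\tau$ from Lemma 6.7. Then (G6), with $x=I_0\eta$ and $x'=I_1\eta$, yields $\mathit{acc}$. Hence $c\notin S$.

[ T2 ] Let $c\in[0,1]\setminus S$. Start from the model of Lemma 6.6 and let $r,s$ choose $c$. Interpret all arithmetic symbols in the standard way, and put
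$$\begin{gathered}
\mathit{ev}^M=I_0\ell^2(T_c),\qquad \mathit{od}^M=I_1\ell^2,\qquad Y^M=\{(m+1)I_0x_m\mid m\in\mathbb N\},\\
\mathit{dg}^M=\{I_0\eta+I_1\eta\mid\eta\in\ell^2\},\qquad \mathit{gr}^M=\{I_0\eta+I_1A\eta\mid\eta\in\ell^2\}.
\end{gathered}$$
The four subspaces are closed. Comparing $e_0$-coordinates shows that $Y(m;x)$ holds iff $m\in\mathbb N$ and $x=I_0x_m$. If $x=I_0\eta$, then $\mathit{od}[x']\wedge \mathit{dg}[x+x']$ holds iff $x'=I_1\eta$. These facts give (G1)–(G5).

A valuation satisfying the body of (G6) would give a solution of the equations of Lemma 6.7 supported in the well-founded tree $T_c$. There is none, so (G6) holds while $\mathit{acc}$ fails. ∎

### 6.4 Classification

**Theorem 6.9.** Under the standing assumption on $\mathcal W$, the entailment problem is:

1. $\Pi^1_3$-complete;
2. $\Pi^1_2$-complete for star-free instances;
3. $\Sigma^1_2$-complete for hook-free instances, if $G(\mathcal W)$ is infinite;
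4. $\Sigma^0_1$-complete for hook-free instances, if they are also star-free or if $G(\mathcal W)$ is finite.

Each lower bound is attained by one fixed satisfiable program $\Gamma$ without quantum negation and the questions $\Gamma\models^{me_0}\mathit{goal}$, for $m\in\mathbb N$.

*Proof.* The upper bounds are Theorem 4.2. Let $P\subseteq\mathbb N$ be complete for the class in question. For (1) and (2), combine Lemma 6.3 with Theorems 6.4 and 6.8. For (3), apply the construction of Theorem 5.4(2) to $\{me_0\mid m\in P\}$. For (4), $P$ is expressible, and we take the clause $m\in P\Rightarrow \mathit{goal}(m)$. Each of these programs is satisfied on $\mathcal W$ by making all symbols true everywhere. ∎

For example, the gates used for superdense coding in [1] generate a finite subgroup of the Clifford group, and that frame has no measurements. Entailment over it is computably enumerable without hooks and $\Pi^1_3$-complete with them.

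By a *$\Sigma^1_2$ calculus* we mean a $\Sigma^1_2$ set of inferences, each consisting of a conclusion and a finite or countable sequence of premises. Judgements are coded by reals, and the code of $\Gamma\vdash^wp$ is computable from $\Gamma$, $p$ and the algebraic vector $w$. This allows arbitrary constants from $\mathcal W$, all equations of its diagram, an infinitary rule for iteration, and a rule for Cauchy limits.

**Corollary 6.10.** No $\Sigma^1_2$ calculus derives $\Gamma\vdash^wp$ exactly when $\Gamma\models^wp$. This remains true for programs without actions and quantum negation.

*Proof.* Derivability asserts the existence of a countable well-founded tree of inferences, so it is $\Sigma^1_2$. The program in Theorem 6.9(2) has no actions, and its consequences $\mathit{goal}(m)$ form a $\Pi^1_2$-complete set. ∎

We next consider satisfiability, which is a hypothesis of the main theorems of [1]. Let $\bot$ be the Horn clause $o[e_0]\wedge @_{e_0}{\sim}o$, with $o$ non-closed. It is false in every model.

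**Corollary 6.11.** Satisfiability of programs is $\Sigma^1_3$-complete. There is a program that is satisfiable iff there is a non-constructible real. Forcing cannot change the satisfiability of a program that is hook-free or star-free.

*Proof.* A program is unsatisfiable iff it entails a fresh non-closed symbol at $0$. This gives the upper bound. Together with Theorems 4.2 and 2.1(4), it also gives the last assertion.

For hardness, $\Gamma\cup\{\mathit{goal}(m)\Rightarrow\bot\}$ is satisfiable iff $\Gamma\not\models^{me_0}\mathit{goal}$.

Finally, let $S$ be the $\Sigma^1_2$ set of constructible reals in $[0,1]$. Add $\mathit{acc}\Rightarrow\bot$ to a program testing $S$. By (T1) and (T2), the result is satisfiable iff $S\ne[0,1]$. ∎

Our last example shows that hooks remain powerful in programs that do have an initial model.

**Theorem 6.12.** Suppose that $d\ge3$ and $G(\mathcal W)$ is infinite. There is a program with one hook that is satisfiable iff $0^\#$ exists. If it is satisfiable, it has an initial model, and the only answer to $\exists y\cdot \mathit{ans}[y]$ is
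$$e_0+ce_1+\sqrt{c-c^2}\,e_2,\qquad\text{where } c=\sum_{n\in0^\#}2\cdot3^{-n-1}.$$

*Proof.* Let $C$ consist of this number if $0^\#$ exists, and be empty otherwise. By Theorem 2.1(4), $S=[0,1]\setminus C$ is defined by a fixed $\Sigma^1_2$ formula. Express $S$ by Lemmas 5.2 and 5.3. Add $\Gamma_{\rm ch}$, the fact $o[e_0]$, and
$$\begin{aligned}
\mathit{Ch}(c)\wedge c\in S&\Rightarrow\bot,\\
\mathrm{Pr}_s(e_0,e_1,y)\wedge c\doteq\langle e_1|y\rangle\wedge0\le b\wedge b^2\doteq c-c^2&\Rightarrow \mathit{ans}[y]\wedge @_{(\langle e_2|y\rangle-b)e_0}{\sim}o .
\end{aligned}$$

For $c\in C$, put $y_c=e_0+ce_1+\sqrt{c-c^2}\,e_2$. Define $M_c$ on $\mathcal W$ as follows. The $\omega$-program has its least solution, and $r,s$ choose $c$ as in Lemma 6.1(2) with $h=e_2$. The symbols $o$ and $\mathit{ans}$ denote $\{e_0\}$ and $\{y_c\}$. This is a model of the program.

Conversely, let $(V,M)$ be any model, and take $y$ and $c$ from Lemma 6.1(1). The first clause gives $c\in C$. The second gives $\langle e_2|y\rangle=\sqrt{c-c^2}$. The first three coordinates of $y$ now account for all of $\|y\|^2=1+c$, so $y=y_c$. Since $r$, $s$ and $\mathit{ans}$ hold at $y$, we obtain $M_c\subseteq M$.

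Thus the program is satisfiable iff $C\ne\emptyset$. In that case the inclusion of $\mathcal W$ is a homomorphism from $(\mathcal W,M_c)$ to every model. It is the only one, because every vector of $\mathcal W$ is a constant. Hence $(\mathcal W,M_c)$ is initial, and $y_c$ is the only answer. ∎

## 7 Conclusions

We have classified entailment for finite Horn programs with algebraic constants over every finite-dimensional algebraic frame that has dimension at least two and at least one gate. Among the fragments considered, entailment is computably enumerable exactly when hooks are absent and either iteration is absent or the actions generate a finite monoid. Algebraic answers then suffice for satisfiable programs. For an infinite monoid, hook-free programs still have countable derivations, but their answers exhaust the $\Delta^1_2$ reals. With hooks, no $\Sigma^1_2$ calculus is sound and complete.

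The lower bounds use two features of the logic of [1]. One is the presence of inner products in the terms under retrieve. The other, used in the hook cases, is that a model of the diagram may be larger than $\mathcal W$. The countermodels for the $\Pi^1_3$ bound need only one extra dimension, whereas those that we construct for the $\Pi^1_2$ bound are infinite-dimensional.

Two questions are left for future work. The first is the complexity of the Horn fragment when inner products are excluded from terms. The second is the least number of hooks that gives $\Pi^1_2$-hardness in the absence of actions; our construction uses four.
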